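# Absolute Optimal Solutions of Simple Bilevel Problems Are as Hard as Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen, Xu and Zhang showed that zero-respecting methods cannot approximate the optimal value of a convex simple bilevel problem in a dimension-free number of steps. Their smooth hard instance has a quadratic lower level in $n$ variables, so it can be solved by learning the lower level completely with $n+1$ queries. We ask whether polynomial lower levels admit anything substantially cheaper than such learning. For every even degree $d\ge4$, we prove that any nontrivial estimate of the optimal value needs $\Omega\big(\frac1n\binom{n+d-1}{d}\big)$ first-order queries, even with randomization and a known upper level. Interpolation matches this bound whenever $d\le n$. For a linear upper level on a ball, interpolation on hyperplanes matches it for every $d$ at constant accuracy. The complexity is therefore $\Theta(n^3)$ for quartics, exponential for $d=n$, and unbounded already in the plane. We also show that the number of queries needed to find a feasible point is exactly the Alexander–Hirschowitz interpolation number.

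## 1 Introduction

Given convex functions $f,g$ and a compact convex set $\mathcal Z\subset\mathbb R^n$, the simple bilevel problem is

$$
\min_{x\in\mathcal Z} f(x)\quad\text{s.t.}\quad x\in\mathcal X_g^*:=\arg\min_{z\in\mathcal Z}g(z). \tag{1}
$$

Let $f^*$ be its optimal value and let $g^*=\min_{\mathcal Z}g$. Following Zhang et al. [1], a point $\hat x\in\mathcal Z$ is an *$(\epsilon_f,\epsilon_g)$-absolute optimal solution* if

$$
|f(\hat x)-f^*|\le\epsilon_f,\qquad g(\hat x)-g^*\le\epsilon_g. \tag{2}
$$

Removing the absolute value gives a *weak* optimal solution. The method FC-BiO of [1] finds weak solutions at a dimension-free rate. For absolute solutions, [1] constructs instances in dimension $n=2T$ that defeat $T$ steps of every zero-respecting method.

In a given dimension, this construction proves only that about $n/2$ queries are needed. Its smooth version cannot prove much more, because the lower level is a quadratic and $n+1$ queries determine it. Every polynomial lower level can be learned in the same way, however ill-conditioned it is. This suggests a question:

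> *Without a bound on conditioning, can $f^*$ be approximated with far fewer queries than it takes to learn $g$?*

The gap is already wide for convex quartics. Learning one takes about $n^3/24$ queries, whereas a cutting-plane method gains a digit of accuracy in $g$ every $\mathcal O(n)$ queries.

We answer the question in the negative. Let $g$ be a convex polynomial of degree at most $d$, where $d\ge4$ is even, and put

$$
N=\binom{n+d}{d},\qquad N'=\binom{n+d-1}{d}=\frac{n}{n+d}\,N .
$$

These count the coefficients of $g$ and of its restriction to a hyperplane. Our contributions are the following.

- **A lower bound for all algorithms.** With fewer than $N'/8$ adaptively chosen linear functionals of $g$, no randomized algorithm improves on the trivial estimate of $f^*$. This holds for every convex body $\mathcal Z$ of dimension $n\ge2$ and every $f$ that is nonconstant on it (Theorem 4.1). In particular, the intractability found in [1] occurs in the plane and for oracles of every order.
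- **Matching upper bounds.** For $d\le n$, every nontrivial accuracy costs $\Theta(N/n)$ first-order queries, as much as solving (1) exactly. For linear $f$ on a ball at constant accuracy, the complexity is $\Theta(N'/n)$ for all $n$ and $d$. For fixed $d$, derivatives up to order $p$ give complexity $\Theta(n^{d-p})$ (Corollary 5.1).
- **The exact cost of feasibility.** Finding a point of $\mathcal X_g^*$ takes exactly $\lceil N/(n+1)\rceil$ first-order queries, except in three quartic cases, where it takes one more (Theorem 5.1).

## 2 Related work

**Prior results on absolute solutions.** The closest work is [1, Theorems 4.1 and 4.2], which builds on the hardness results of Chen, Xu and Zhang [2]. Positive results assume a Hölderian error bound on $g$, and their rates depend on its constant [3, 4], [1, Appendix D]. We know of no earlier lower bound for absolute solutions that is superlinear in the dimension.

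**Prior results on quadratic problems.** Deterministic lower bounds of order $n$ for quadratics go back to Nemirovski and Yudin [5]. Braverman et al. [6] proved a randomized bound of $\tilde\Omega(n)$ at polynomial condition number. Rabin [7] counted the scalar products needed to solve a linear system exactly, which is the nearest antecedent of Theorem 5.1 that we know. For $d=2$, that theorem gives the familiar $n+1$ gradients of the conjugate gradient method. Its new content is the case $d\ge4$.

**Prior results on locating solutions.** Impossibility results for locating zeros of general multivariate maps are classical in information-based complexity [8]. We believe it is folklore that deterministic methods cannot locate the minimizer of an arbitrary convex function of two variables, and we do not claim that fact. Our setting is more rigid: the map is the gradient of a convex polynomial, so an adversary cannot modify it locally.

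**Comparison with convex polynomial programming.** Slot, Steurer and Wiedmer [9] approximately minimize explicitly given convex polynomials over polyhedra in time polynomial in the bit length. We count oracle queries uniformly over real coefficients, so the two results are compatible. Our upper bounds rest on the Alexander–Hirschowitz theorem [10, 11]. The main contribution of this paper is the lower bounds.

## 3 Preliminaries

We write $x_{[j]}$ for a coordinate of $x$, $e_1$ for the first basis vector, and $\mathcal B(x,R)$ for a closed Euclidean ball. Let $\mathcal P$ be the $N$-dimensional space of real polynomials of degree at most $d$ on $\mathbb R^n$. The degree $d$ is even throughout, as is the degree of every nonaffine convex polynomial.

**Assumption 3.1 (problem class).**

1. The set $\mathcal Z$ is compact and convex with nonempty interior, and $f:\mathbb R^n\to\mathbb R$ is convex. Both are known to the algorithm.
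2. The unknown $g\in\mathcal P$ is convex on $\mathbb R^n$, and is $1$-Lipschitz and $1$-smooth on $\mathcal Z$.

Put $\Delta=\max_{\mathcal Z}f-\min_{\mathcal Z}f$. The midpoint of the range of $f$ estimates $f^*$ to within $\Delta/2$ without any query.

**Assumption 3.2 (algorithm class).** An algorithm makes a bounded number of *linear measurements*. In each, it chooses a linear functional $\ell$ on $\mathcal P$ and receives $\ell(g)$ exactly. The functionals and the output are Borel functions of a random seed and the earlier answers.

A *query of order $p$* returns all derivatives of $g$ of orders $0,\dots,p$ at a chosen point of $\mathbb R^n$. It consists of $\binom{n+p}{p}$ linear measurements. There is no span or support restriction, and computation is free.

Let $\tau(n,d)$ be the least number of points at which values and gradients determine every polynomial in $\mathcal P$.

**Theorem 3.1 (Alexander and Hirschowitz [10]; see also [11]).** *For generic points $x_1,\dots,x_T$, the linear map $h\mapsto(h(x_i),\nabla h(x_i))_{i\le T}$ on $\mathcal P$ has rank $\min\{N,(n+1)T\}$, except precisely when $d=2$ and $2\le T\le n$, or when $(n,d,T)$ is one of $(2,4,5)$, $(3,4,9)$, $(4,3,7)$, $(4,4,14)$.*

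The generic rank is the largest possible rank, and almost every real tuple attains it. Hence, for even $d$,

$$
\tau(n,d)=\begin{cases}n+1,&d=2,\\ \lceil N/(n+1)\rceil+1,& d=4,\ n\in\{2,3,4\},\\ \lceil N/(n+1)\rceil,&\text{otherwise.}\end{cases} \tag{3}
$$

## 4 Estimating the optimal value is as hard as interpolation

**Theorem 4.1.** *Let $n\ge2$, $d\ge4$, $0\le\epsilon_f<\Delta/2$ and $0<\zeta<1/2$. There is a distribution on strongly convex polynomials $g$ satisfying Assumption 3.1 with the following property. Every algorithm that makes fewer than $N'/8$ linear measurements and outputs a number $\hat f$ has*

$$
\Pr\big(|\hat f-f^*|\le\epsilon_f\big)\le\tfrac12+\zeta .
$$

Taking $\hat f=f(\hat x)$ gives the same bound for absolute solutions, whatever the value of $\epsilon_g$. On the same instances, FC-BiO finds weak solutions of a Lipschitz $f$ at a rate independent of $n$ and $d$.

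For $n=2$ we have $N'=d+1$. Choosing $d=8T\binom{p+2}{2}$ gives the following consequence.

**Corollary 4.1.** *Let $\mathcal Z$ be the unit disk in $\mathbb R^2$ and let $f(x)=x_{[1]}$. For all $T\ge1$ and $p\ge0$, there is a distribution on convex polynomials, $1$-Lipschitz and $1$-smooth on $\mathcal Z$, on which no algorithm with $T$ queries of order $p$ estimates $f^*$ to within $0.99$ with probability above $0.51$.*

The hard instances are stretched polynomials $g(x)=G(\delta x_{[1]},x_{[2]},\dots,x_{[n]})$, where the minimizer of $G$ has first coordinate close to $\pm\delta$. Estimating $f^*$ amounts to finding this sign.

After each measurement, the polynomials consistent with the answers form an affine space. We show that this space keeps crossing the hypersurface of polynomials whose minimizer has first coordinate zero. Two dimension counts protect the crossing. First, determining many directional derivatives at every remaining candidate minimizer costs $\Omega(N')$ measurements. Second, while many candidates remain, becoming tangent to the hypersurface also costs $\Omega(N')$ measurements. The second count uses a cubic term in $G$, which turns tangency into a vector field with an attracting point. The proof is in Appendix B.

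**Remark 4.1.** The hard instances satisfy a quadratic error bound, but with a constant of order $\delta^2$, and we obtain $\delta$ by compactness. Severe ill-conditioning is unavoidable. For a $\beta$-strongly convex, $1$-Lipschitz $g$ on the unit ball, the center-of-gravity method [12, Section 2.1] locates the minimizer to constant accuracy in $\mathcal O(n\log(2/\beta))$ queries.

## 5 Optimal query complexities

Let $Q_p(\epsilon_f,\epsilon_g)$ be the least number of queries of order $p$ with which some algorithm achieves (2) with probability at least $2/3$ for every $g$ in Assumption 3.1.

### 5.1 Feasible points

Setting $\epsilon_g=0$ asks for a feasible point of (1). Here the complexity can be determined exactly.

**Theorem 5.1.** *Let $n\ge1$ and $d\ge2$. Problem (1) can be solved exactly with $N-1$ linear measurements, or with $\tau(n,d)$ first-order queries. Conversely, there is a distribution on instances on which every algorithm with fewer measurements, or fewer first-order queries, outputs a point of $\mathcal X_g^*$ with probability zero. In particular,*

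$$
Q_1(\epsilon_f,0)=\tau(n,d)\quad\text{for every }\epsilon_f\ge0 .
$$

Thus adaptivity and randomization do not save a single query over interpolation at fixed points.

### 5.2 Interpolation on hyperplanes

When $d\gg n$, the number $N'$ is much smaller than $N$. The next algorithm shows that $N'$ is the right quantity in Theorem 4.1. Let $\mathcal Z=\mathcal B(0,1)$ and $f(x)=x_{[1]}$, and define

$$
\varphi(t)=\min\{g(x):x\in\mathcal Z,\ x_{[1]}=t\}.
$$

Interpolating $g$ on the hyperplane $x_{[1]}=t$ gives $\varphi(t)$, and a point attaining it, with $\tau(n-1,d)$ queries.

**Algorithm 1 (ternary search with interpolation).**

1. Set $[\ell,u]=[-1,1]$ and $\omega=\min\{\epsilon_f,\epsilon_g^2/4\}$.
2. While $u-\ell>\omega$, evaluate $\varphi$ at $t_1=(2\ell+u)/3$ and $t_2=(\ell+2u)/3$. Set $u=t_2$ if $\varphi(t_1)\le\varphi(t_2)$, and set $\ell=t_1$ otherwise.
3. Return a point attaining $\varphi((\ell+u)/2)$.

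**Theorem 5.2.** *For $n\ge2$, $d\ge4$ and $\epsilon_f,\epsilon_g\in(0,1)$, Algorithm 1 returns an $(\epsilon_f,\epsilon_g)$-absolute optimal solution after $\mathcal O\big(\frac{N'}{n}\log\frac1\omega\big)$ first-order queries.*

### 5.3 Total complexity

**Corollary 5.1.** *Let $n\ge2$, $d\ge4$, $0\le\epsilon_f<\Delta/2$ and $\epsilon_g\ge0$.*

1. *If $d\le n$, then for every $f$ and $\mathcal Z$,*
$$
\frac{N}{16(n+1)}\le Q_1(\epsilon_f,\epsilon_g)\le\frac{N}{n+1}+2 .
$$
2. *If $\mathcal Z=\mathcal B(0,1)$, $f(x)=x_{[1]}$ and $\epsilon_f,\epsilon_g\in(0,1)$ are fixed, then $Q_1=\Theta\big(\frac1n\binom{n+d-1}{d}\big)$, uniformly in $n$ and $d$.*
3. *If $0\le p\le d$, then $Q_p=\Theta(n^{d-p})$, with constants depending only on $d$.*

In the setting of item 2, the complexity is $\Theta(n^3)$ for quartics, $\Theta(4^n/n^{3/2})$ for $d=n$, and $\Theta(d)$ in the plane.

## 6 Conclusion and future work

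For polynomial lower levels of degree $4\le d\le n$, a rough estimate of $f^*$ costs as much as an exact solution, up to an absolute constant. For feasible points, interpolation is exactly optimal in every degree and dimension.

Three questions remain. First, we do not know whether the constant $1/8$ in Theorem 4.1 can be replaced by $1-o(1)$. Second, an explicit bound on $\delta$ would give a trade-off between degree and conditioning. Third, for $d\gg n$ our bounds differ by a factor logarithmic in the accuracy.

## A Tools for both lower bounds

### A.1 The cells of an algorithm

Our hard distributions do not depend on the algorithm. As in Yao's principle, we may therefore fix the random seed and treat only deterministic algorithms.

Fix an inner product on $\mathcal P$ and identify measurements with vectors. We put the algorithm in a normal form. A measurement in the span of earlier ones is skipped, since its answer is known. Any other measurement is replaced by its normalized component orthogonal to the earlier ones, which gives the same information. After the algorithm stops, we append orthonormal measurements by a Borel rule until there are $N$.

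For $a\in\mathbb R^k$, the *cell* $A_k(a)$ is the set of polynomials whose first $k$ answers are $a$. It is an affine subspace of codimension $k$. Let $U_k(G)$ be the direction space of the cell containing $G$. Both $U_k$ and its hyperplane $U_{k+1}$ are constant on $A_k(a)$. We write $\operatorname{vol}_A(E)$ for the Lebesgue measure of $E\cap A$ in an affine space $A$.

**Lemma A.1.** *For every Borel set $E\subset\mathcal P$,*

$$
\operatorname{vol}(E)=\int_{\mathbb R^k}\operatorname{vol}_{A_k(a)}(E)\,da .
$$

*Proof.* The cells $A_{k+1}(a,b)$, for $b\in\mathbb R$, are the level sets in $A_k(a)$ of an affine function with unit gradient. Apply Fubini's theorem and induct on $k$. ∎

### A.2 An open family of convex polynomials

Let $G_0(x)=\frac12\|x\|^2$ if $d=2$, and otherwise let

$$
G_0(x)=\tfrac12\|x\|^2+\tfrac1{12}x_{[1]}\|x\|^2+\|x\|^d .
$$

For strongly convex $G$, let $\xi(G)$ be its minimizer on $\mathbb R^n$, and put

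$$
H=\nabla^2G(\xi(G)),\qquad v=H^{-1}e_1,\qquad \Phi(G)=\xi(G)_{[1]} .
$$

**Lemma A.2.** *For every $\rho>0$ there is an open ball $\Omega\subset\mathcal P$ centered at $G_0$ such that every $G\in\Omega$ is strongly convex on $\mathbb R^n$ and has $\|\xi(G)\|\le\rho$. The map $\xi$ is real-analytic on $\Omega$, with*

$$
D\xi(G)[h]=-H^{-1}\nabla h(\xi(G)),\qquad D\Phi(G)[h]=-\langle v,\nabla h(\xi(G))\rangle. \tag{4}
$$

*If $d\ge4$, every $G\in\Omega$ also satisfies*

$$
\nabla^3G(\xi(G))[v,t,t]>0\quad\text{for all }t\ne0. \tag{5}
$$

*Proof.* The Hessian of $x_{[1]}\|x\|^2$ has norm at most $6\|x\|$. The Hessian of $\|x\|^d$ is at least $d\|x\|^{d-2}I$. Since $\|x\|\le1+\|x\|^{d-2}$ for $d\ge4$, we get

$$
\nabla^2G_0(x)\succeq\tfrac12(1+\|x\|^{d-2})I,
$$

and this also holds for $d=2$. There is a constant $C$ such that $\|\nabla^2h(x)\|\le C\|h\|(1+\|x\|^{d-2})$ for all $h\in\mathcal P$. Hence $\nabla^2G\succeq I/4$ on $\mathbb R^n$ for $G$ near $G_0$.

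The implicit function theorem applied to $\nabla G(\xi)=0$ gives analyticity and (4). At $G_0$ we have $\xi=0$ and $H=I$, and for $d\ge4$ the left side of (5) is $(\|t\|^2+2t_{[1]}^2)/6$. The remaining claims follow by continuity. ∎

For a subspace $U\subset\mathcal P$, define

$$
\nabla U(x)=\{\nabla h(x):h\in U\},\qquad K_U(x)=\nabla U(x)^\perp .
$$

When $U$ is the direction space of a cell, $K_U(x)$ consists of the directions in which the answers determine the derivative at $x$.

## B Proofs for Section 4

Throughout this appendix, $n\ge2$ and $d\ge4$. Put

$$
c=\Big\lceil\frac n{d+1}\Big\rceil,\qquad M=c\binom{n-c+d-1}{d-1}.
$$

We will use three estimates:

$$
M\ge4,\qquad M\le\binom{n-c+d}{d},\qquad M\ge\frac{N'}{2e}. \tag{6}
$$

The first holds because $1\le c\le n-1$. The second is equivalent to $c(d+1)\le n+d$. For the third, $n\le c(d+1)$ gives $n+d-1\le2cd$, and $c-1<n/(d+1)$. Therefore

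$$
\frac M{N'}=\frac{cd}{n+d-1}\prod_{i=1}^{d-1}\Big(1-\frac{c-1}{n-1+i}\Big)\ge\frac12\Big(1-\frac1{d+1}\Big)^{d-1}\ge\frac1{2e}.
$$

### B.1 Two dimension counts

In both lemmas, $W$ is a subspace of $\mathcal P$, and $S\subset\mathbb R^n$ is a smooth manifold of dimension $s\ge1$ with tangent space $V$ at a point $x\in S$.

**Lemma B.1.** *Let $w_1,\dots,w_c:S\to\mathbb R^n$ be continuous, with $w_i(z)\in K_W(z)$ for all $z\in S$. Suppose the vectors $w_i(x)$ are independent and their span meets $V$ in dimension at most one. Then*

$$
\operatorname{codim}W\ge c\binom{s+d-1}{d-1}.
$$

*Proof.* Translate so that $x=0$. We first claim that the derivatives of $h\in\mathcal P$ in the directions $w_i(0)$, restricted to $V$, can be any $c$ polynomials of degree at most $d-1$.

After a constant invertible recombination of the $w_i$, there are two cases. Either all the $w_i(0)$ are independent modulo $V$, or $w_1(0)\in V$ and the others are independent modulo $V$. Choose linear coordinates $(t,y)$ in which $V=\{y=0\}$ and each $w_i(0)\notin V$ is the direction $\partial/\partial y_i$. Consider $h=p_0(t)+\sum_iy_ip_i(t)$. On $V$, its derivative in such a direction is $p_i$. In the second case its derivative along $w_1(0)$ is that of $p_0$, which can be prescribed by integration. This proves the claim.

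Choose $R=\binom{s+d-1}{d-1}$ points $t_1,\dots,t_R\in V$ at which polynomials of degree at most $d-1$ take arbitrary values. By the claim, the $cR$ functionals $h\mapsto\langle w_i(0),\nabla h(t_r)\rangle$ are independent.

Let $\chi$ parametrize $S$ near $0$ by $V$, with $\chi(t)=t+o(\|t\|)$, and put $z_r=\chi(\lambda t_r)$. As $\lambda\downarrow0$, we have $z_r/\lambda\to t_r$ and $w_i(z_r)\to w_i(0)$. So the functionals $h\mapsto\langle w_i(z_r),\nabla h(z_r/\lambda)\rangle$ are independent for small $\lambda>0$. Composing with the automorphism $h\mapsto h(\lambda\,\cdot)$ of $\mathcal P$ shows that the functionals

$$
h\mapsto\langle w_i(z_r),\nabla h(z_r)\rangle
$$

are independent. All of them vanish on $W$. ∎

**Lemma B.2.** *Let $G\in\Omega$, $x=\xi(G)$ and $S\subset e_1^\perp$. Let $w:S\to\mathbb R^n$ be smooth with $w(x)=v$. Suppose that $w(z)\in K_W(z)$ and $\langle w(z),\nabla G(z)\rangle=0$ for all $z\in S$. Then*

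$$
\operatorname{codim}W\ge\binom{s+d}{d}-1 .
$$

*Proof.* Translate so that $x=0$, which preserves $e_1^\perp$. Let $\pi$ be the projection onto $V$ that is orthogonal for the inner product defined by $H$. For $t\in V$ we have $\langle v,Ht\rangle=t_{[1]}=0$, so $\pi v=0$. Let $\chi$ be the local inverse of $\pi|_S$, and define a vector field near the origin of $V$ by

$$
X(t)=\pi w(\chi(t)).
$$

Then $X(0)=0$.

Fix $t\in V\setminus\{0\}$ and put $z(\lambda)=\chi(\lambda t)$, so that $z'(0)=t$. Differentiate $\langle w(z),\nabla G(z)\rangle=0$ twice at $\lambda=0$. Since $\nabla G(0)=0$,

$$
2\langle (w\circ z)'(0),Ht\rangle+\langle v,Hz''(0)\rangle+\nabla^3G(0)[v,t,t]=0 .
$$

The middle term equals $z''(0)_{[1]}$, which vanishes because $S\subset e_1^\perp$. The first term equals $2\langle DX(0)t,Ht\rangle$. Thus (5) gives $\langle DX(0)t,Ht\rangle<0$.

It follows that $\langle t,Ht\rangle$ is a strict local Lyapunov function for $X$. Every trajectory of $X$ starting near $0$ therefore converges to $0$.

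Now let $p$ be a polynomial of degree at most $d$ on $V$, with $p(0)=0$ and $p\circ\pi\in W$. Then

$$
Dp(t)[X(t)]=\big\langle w(\chi(t)),\nabla(p\circ\pi)(\chi(t))\big\rangle=0 .
$$

So $p$ is constant on trajectories. It vanishes near $0$, and hence identically. Thus $W$ meets a subspace of dimension $\binom{s+d}{d}-1$ only in zero. ∎

### B.2 The effect of one measurement

For a subspace $U\subset\mathcal P$ and $G\in\Omega$, call the pair $(U,G)$ *good* if

- **(a)** $D\Phi(G)$ does not vanish identically on $U$, which by (4) means $v\notin K_U(\xi(G))$; and
- **(b)** $\dim K_U(\xi(G))\le c-1$.

Both conditions are open. The pair $(\mathcal P,G)$ is always good.

**Lemma B.3.** *Let $A$ be an affine space with direction $U$. Let $W$ be a hyperplane of $U$ whose codimension in $\mathcal P$ is at most $M-2$. Then*

$$
\Gamma=\{G\in A\cap\Omega:\ \Phi(G)=0,\ (U,G)\text{ is good}\}
$$

*is an analytic hypersurface of $A$, possibly empty, and $(W,G)$ is good for almost every $G\in\Gamma$ with respect to surface measure.*

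*Proof.* By (a), $\Gamma$ is an analytic hypersurface with tangent space $U\cap\ker D\Phi(G)$.

Fix bases of $U$ and $W$. For each basis $(h_i)$, form the matrix with columns $\nabla h_i(\xi(G))$. Consider all minors of these two matrices, together with the functions $D\Phi(G)[h_i]$ for the basis of $W$. These are finitely many analytic functions of $G$. On each component of $\Gamma$, each of them either vanishes identically or has a null zero set. So it suffices to treat a point $G\in\Gamma$ such that every one of these functions that vanishes at $G$ vanishes near $G$ in $\Gamma$.

On a small connected neighborhood $\Gamma_0$ of such a point, the dimensions

$$
j=\dim K_U(\xi(\cdot))\le c-1,\qquad j'=\dim K_W(\xi(\cdot))\in\{j,j+1\}
$$

are constant. By (4), $D\xi$ maps the tangent space of $\Gamma_0$ onto $H^{-1}\nabla U(\xi)\cap e_1^\perp$. By (a), this image has dimension

$$
s=n-j-1\ge n-c\ge1 .
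$$

After shrinking $\Gamma_0$, the constant rank theorem shows that $S=\xi(\Gamma_0)$ is an $s$-dimensional manifold in $e_1^\perp$. Its tangent space $V$ at $x=\xi(G)$ lies in $H^{-1}\nabla U(x)$. Thus $V$ is $H$-orthogonal to $K_U(x)$, and

$$
V\cap K_U(x)=\{0\}. \tag{7}
$$

The spaces $K_W(z)$ have constant dimension on $S$. Hence every vector of $K_W(x)$ extends, by orthogonal projection, to a smooth field on $S$ with values in $K_W$.

*Suppose (b) fails for $(W,G)$.* Then $j=c-1$, $j'=c$ and $s=n-c$. Since $K_U(x)$ is a hyperplane of $K_W(x)$, (7) gives $\dim(V\cap K_W(x))\le1$. Lemma B.1 yields $\operatorname{codim}W\ge M$, a contradiction.

*Suppose (a) fails for $(W,G)$.* By the choice of $G$, the differential $D\Phi$ vanishes on $W$ throughout $\Gamma_0$. Every tangent space of $\Gamma_0$ then equals $W$, so $\Gamma_0\subset G+W$. Each $z\in S$ is therefore the minimizer of $G+h$ for some $h\in W$, which gives

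$$
\nabla G(z)=-\nabla h(z)\in\nabla W(z).
$$

Extend $v\in K_W(x)$ to a smooth field $w(z)\in K_W(z)$. Then $\langle w,\nabla G\rangle=0$ on $S$. Lemma B.2 and (6) yield

$$
\operatorname{codim}W\ge\binom{n-c+d}{d}-1\ge M-1,
$$

again a contradiction. ∎

### B.3 A uniform version

The algorithm may know $\delta$, so we need a form of Lemma B.3 that is uniform over all measurements.

Choose a closed ball $\mathcal C\subset\Omega$ centered at $G_0$ whose boundary meets the hypersurface $\{\Phi=0\}$ in a set of surface measure zero. Concentric spheres are disjoint, so all but countably many radii have this property. Let $\Lambda\ge1$ bound $\|D^2\Phi\|$ on $\mathcal C$.

For $G\in\mathcal C$, define the *margin*

$$
\gamma(U,G)=\min\big\{\|D\Phi(G)\Pi_U\|,\ \sigma_{n-c+1}(E_G\Pi_U),\ \operatorname{dist}(G,\partial\mathcal C)\big\}.
$$

Here $\Pi_U$ is the orthogonal projection onto $U$, $E_Gh=\nabla h(\xi(G))$, and $\sigma_i$ is the $i$-th largest singular value. The margin is continuous in $(\Pi_U,G)$. It is positive exactly when $(U,G)$ is good and $G$ is interior to $\mathcal C$. Put $\mathcal C_\delta=\{G\in\mathcal C:|\Phi(G)|\le\delta\}$.

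**Lemma B.4.** *Let $\theta>0$.*

1. *For every $0\le k\le M-3$ and $\eta>0$ there is $\eta'>0$ with the following property. For every $\delta\in(0,\eta']$, every affine space $A$ of codimension $k$ with direction $U$, and every hyperplane $W$ of $U$,*
$$
\operatorname{vol}_A\{G\in\mathcal C_\delta:\ \gamma(U,G)\ge\eta,\ \gamma(W,G)\le\eta'\}\le\theta\delta .
$$
2. *There is $\eta'>0$ such that $\operatorname{vol}\{G\in\mathcal C_\delta:\gamma(\mathcal P,G)\le\eta'\}\le\theta\delta$ for every $\delta\in(0,\eta']$.*

*Proof.* We first record a bound along lines. Fix $b>0$ and a line with unit direction $u$. Cut its intersection with $\mathcal C$ into at most $\lceil2\Lambda\operatorname{diam}(\mathcal C)/b\rceil$ segments of length at most $b/(2\Lambda)$. If $|D\Phi[u]|\ge b$ somewhere on a segment, then $\Phi$ is monotone on that segment, with slope at least $b/2$ in absolute value. Consequently,

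$$
\text{the line meets }\{G\in\mathcal C_\delta:|D\Phi(G)[u]|\ge b\}\text{ in length at most }C_b\,\delta, \tag{8}
$$

where $C_b$ depends on neither the line nor $\delta$.

Suppose item 1 fails. Then there are $\delta_i\le\eta_i'\to0$ and spaces $A_i,U_i,W_i$ for which the displayed sets have volume greater than $\theta\delta_i$. Put $q=N-k$, and choose affine isometries $\iota_i:\mathbb R^q\to A_i$ with $\iota_i(0)\in\mathcal C$. Let $F_i\subset\mathbb R^q$ be the preimages of the displayed sets. They are compact and lie in one bounded ball.

Pass to a subsequence along which $\iota_i\to\iota$ and $W_i\to W$. Let $A$ be the image of $\iota$ and $U$ its direction, so that $W$ is a hyperplane of $U$. By continuity, every limit of points $y_i\in F_i$ along a subsequence belongs to the compact set

$$
F=\iota^{-1}\{G\in\mathcal C:\ \Phi(G)=0,\ \gamma(U,G)\ge\eta,\ \gamma(W,G)=0\}.
$$

Hence every neighborhood of $F$ contains $F_i$ for large $i$.

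By Lemma B.3, $F$ has zero $(q-1)$-dimensional Hausdorff measure. Its projection onto each coordinate hyperplane is therefore a compact null set. So the volumes of the corresponding projections of $F_i$ tend to zero.

At every point of $F_i$, some partial derivative of $\Phi\circ\iota_i$ has absolute value at least $b=\eta/\sqrt N$. Cover $F_i$ by the $q$ resulting pieces, and apply (8) and Fubini's theorem to each piece in its own coordinate direction. This gives $\operatorname{vol}(F_i)=o(\delta_i)$, a contradiction.

Item 2 follows by the same argument with $A_i=\mathcal P$ and $\eta=\min_{\mathcal C}\|D\Phi\|>0$. The limit set is now $\{\Phi=0\}\cap\partial\mathcal C$, which is null by the choice of $\mathcal C$. ∎

### B.4 Proof of Theorem 4.1

By (6), $N'/8<3M/4\le M-1$. It thus suffices to treat algorithms with $m=M-2$ measurements.

**The instances.** Since $2\epsilon_f<\Delta$, there are interior points $x^+,x^-$ of $\mathcal Z$ with $f(x^+)-f(x^-)>2\epsilon_f$. An invertible affine change of variables preserves degree, strong convexity and the class of linear measurements. So we may assume $x^\pm=\pm e_1$. Choose $\rho\in(0,1/2)$ such that both balls $\mathcal B(\pm e_1,2\rho)$ lie in $\mathcal Z$ and

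$$
f(y)-f(z)>2\epsilon_f\quad\text{for all }y\in\mathcal B(e_1,2\rho),\ z\in\mathcal B(-e_1,2\rho). \tag{9}
$$

Take $\Omega$ and $\mathcal C$ for this $\rho$. For a small $\delta>0$, chosen below, let

$$
\Sigma_\pm=\{G\in\mathcal C:\ \pm\Phi(G)\in[(1-\rho)\delta,\delta]\}.
$$

Draw $G$ uniformly from $\Sigma_+\cup\Sigma_-$ and set

$$
g(x)=\kappa\,G(\delta x_{[1]},x_{[2]},\dots,x_{[n]}).
$$

The constant $\kappa>0$ is the same for all $G\in\mathcal C$, and is small enough that Assumption 3.1 holds in the original coordinates. A linear measurement of $g$ is a linear measurement of $G$, so we regard the algorithm as measuring $G$.

For $G\in\Sigma_\pm$, the unique minimizer of $g$ is

$$
\big(\Phi(G)/\delta,\ \xi(G)_{[2]},\dots,\xi(G)_{[n]}\big)\in\mathcal B(\pm e_1,2\rho).
$$

By (9), no output is correct both for an instance in $\Sigma_+$ and for one in $\Sigma_-$.

Since $\Phi(G_0)=0$ and $D\Phi(G_0)\ne0$, we can use $\Phi$ as a coordinate near $G_0$. Hence there is $c_0>0$ with $\operatorname{vol}(\Sigma_+\cup\Sigma_-)\ge c_0\delta$ for all small $\delta$.

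**Most instances keep a positive margin.** Let $B\ge1$ bound the norm on $\mathcal C$, and put

$$
\theta=\frac{\zeta c_0}{(m+1)(2B)^m}.
$$

Take $\eta_0$ from item 2 of Lemma B.4. For $k=0,\dots,m-1$, obtain $\eta_{k+1}$ from item 1 with $\eta=\eta_k$. These numbers depend on neither $\delta$ nor the algorithm. Require $\delta\le\min_k\eta_k$, and define

$$
\gamma_k(G)=\gamma(U_k(G),G),\qquad \mathcal R=\{G\in\mathcal C:\gamma_m(G)\ge\eta_m\}.
$$

If $G\in\mathcal C_\delta\setminus\mathcal R$, then either $\gamma_0(G)<\eta_0$, or some $k<m$ has $\gamma_k(G)\ge\eta_k$ and $\gamma_{k+1}(G)<\eta_{k+1}$. The first event has volume at most $\theta\delta$. The event for $k$ has volume at most $\theta\delta$ within each cell $A_k(a)$, and only cells with $a\in[-B,B]^k$ meet $\mathcal C$. Lemma A.1 gives

$$
\operatorname{vol}(\mathcal C_\delta\setminus\mathcal R)\le(m+1)(2B)^m\theta\delta,
\qquad\text{so}\qquad \Pr(G\notin\mathcal R)\le\zeta. \tag{10}
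$$

**Pairing the two signs.** Write $\eta=\eta_m$ and fix a final cell $A=A_m(a)$. Let $\nabla_A\Phi$ be the gradient of $\Phi$ within $A$. Where it is nonzero, define

$$
Y=\nabla_A\Phi/\|\nabla_A\Phi\|^2 .
$$

The flow of $Y$ stays in $A$ and increases $\Phi$ at unit speed.

For $G\in A\cap\mathcal R$, the ball of radius $\eta/(2\Lambda)$ about $G$ in $A$ lies in $\mathcal C$. On this ball,

$$
\|\nabla_A\Phi\|\ge\eta/2,\qquad\|Y\|\le2/\eta,\qquad\|DY\|\le4\Lambda/\eta^2 .
$$

Require also $\delta\le\zeta\eta^2/(8N\Lambda)$, and fix $\delta$. The trajectory from $G$ then stays in this ball for all times of absolute value at most $2\delta$. By Liouville's formula, the flow map for such a time has Jacobian at $G$ at least

$$
\exp(-8N\Lambda\delta/\eta^2)\ge1-\zeta .
$$

The flow for time $\mp(2-\rho)\delta$ maps $A\cap\mathcal R\cap\Sigma_\pm$ injectively into $A\cap\Sigma_\mp$. Therefore

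$$
\operatorname{vol}_A(\Sigma_\mp)\ge(1-\zeta)\operatorname{vol}_A(\Sigma_\pm\cap\mathcal R). \tag{11}
$$

The output is constant on $A$, so it is wrong on all of $A\cap\Sigma_+$ or on all of $A\cap\Sigma_-$. By (11), the volume of failures in $A$ is at least $1-\zeta$ times the volume of successes in $A\cap\mathcal R$.

Let $P$ be the success probability. Integrating over cells with Lemma A.1 and using (10),

$$
1-P\ge(1-\zeta)(P-\zeta)\ge P-2\zeta .
$$

Thus $P\le\frac12+\zeta$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

The $N-1$ nonconstant coefficients of $g$ determine $\mathcal X_g^*$. So do $\tau(n,d)$ first-order queries at suitable points. Since $f$ and $\mathcal Z$ are known, either set of data solves (1).

For the converse, translate so that $\mathcal B(0,\rho)\subset\mathcal Z$ for some $\rho>0$. Draw $G$ uniformly from the ball $\Omega$ of Lemma A.2, and let $g=\kappa G$ for a small common constant $\kappa>0$. Then $\mathcal X_g^*=\{\xi(G)\}$.

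Put $r(U)=\max_x\dim\nabla U(x)$, and call $(U,G)$ *regular* if $\dim\nabla U(\xi(G))=r(U)$.

**Lemma C.1.** *Let $A$ be an affine space with direction $U$, and let $W\subset U$ be a subspace. The set of $G\in A\cap\Omega$ for which $(U,G)$ is regular but $(W,G)$ is not has measure zero in $A$.*

*Proof.* The set is empty if $r:=r(U)=0$, so assume $r\ge1$. By a countable covering, it suffices to work near a point $G$ with $(U,G)$ regular.

Put $x=\xi(G)$, and choose $h_1,\dots,h_r\in U$ with independent gradients at $x$. Complete $\Psi=(h_1,\dots,h_r)$ to a coordinate system on a neighborhood $O$ of $x$ that is a box in these coordinates. By maximality of $r$, the gradient of every $h\in U$ lies in the span of the $\nabla h_i$ throughout $O$. So on $O$ every $h\in U$ is a smooth function of $\Psi$. It follows that $\dim\nabla W(z)$ depends only on $\Psi(z)$.

The set $\{z:\dim\nabla W(z)<r(W)\}$ is null, because it is empty or lies in the zero set of a nonzero polynomial minor. Its intersection with $O$ therefore has the form $O\cap\Psi^{-1}(E)$ for a null set $E\subset\mathbb R^r$.

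By (4), the derivative of $\Psi\circ\xi$ at $G$ in the directions $h_1,\dots,h_r$ is the matrix

$$
\big(-\langle\nabla h_i(x),H^{-1}\nabla h_j(x)\rangle\big)_{i,j\le r},
$$

which is negative definite. Thus $\Psi\circ\xi$, restricted to $A$, is a submersion near $G$. The preimage of $E$ under it is null. ∎

The pair $(\mathcal P,G)$ is always regular. By Lemmas C.1 and A.1 and induction, almost surely $(U_k(G),G)$ is regular for every $k$.

When the algorithm stops, the common kernel of its measurements contains a nonconstant polynomial. After at most $N-2$ measurements, this holds because the kernel has dimension at least two. After $T$ first-order queries with $1\le T<\tau(n,d)$, the kernel contains a nonzero polynomial by the definition of $\tau$. That polynomial vanishes at a query point, so it is nonconstant. The case $T=0$ is immediate.

Consider a cell $A$ on which the algorithm stops after exactly $k$ unskipped measurements. Let $U$ be its direction and $\hat x$ the output. We have just shown that $r(U)\ge1$. By (4), $D\xi(G)$ is nonzero on $U$ whenever $(U,G)$ is regular. So the regular $G\in A\cap\Omega$ with $\xi(G)=\hat x$ lie locally in a hypersurface of $A$, and form a null set. Integrating with Lemma A.1 and summing over $k$ shows that the success probability is zero. ∎

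### C.2 Proof of Theorem 5.2

The function $\varphi$ is convex on $[-1,1]$, and its smallest minimizer is $f^*$. It is therefore strictly decreasing on $[-1,f^*]$ and nondecreasing on $[f^*,1]$. Both updates in step 2 preserve $f^*\in[\ell,u]$. The final midpoint $t$ satisfies $|t-f^*|\le\omega\le\epsilon_f$.

Let $x^*$ solve (1). The slices of the unit ball at $t$ and at $f^*$ have radii differing by at most $\sqrt{|t^2-(f^*)^2|}\le\sqrt{2\omega}$. So the slice at $t$ contains a point within $\sqrt{\omega^2+2\omega}\le2\sqrt\omega$ of $x^*$. Since $g$ is $1$-Lipschitz on $\mathcal Z$,

$$
\varphi(t)-g^*\le2\sqrt\omega\le\epsilon_g .
$$

There are at most $2\lceil\log_{3/2}(2/\omega)\rceil+1$ evaluations of $\varphi$. By (3), each uses $\tau(n-1,d)\le N'/n+2\le3N'/n$ queries. ∎

### C.3 Proof of Corollary 5.1

Theorem 4.1 with $\zeta<1/6$ gives

$$
Q_p(\epsilon_f,\epsilon_g)\ge\frac{N'}{8\binom{n+p}{p}} .
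$$

This proves all three lower bounds, using $N'\ge N/2$ when $d\le n$.

The upper bound in item 1 follows from Theorem 5.1 and (3). The upper bound in item 2 is Theorem 5.2. For item 3, each partial derivative of $g$ of order $p$ has degree at most $d-p$. All of them are determined by their values at one set of $\binom{n+d-p}{d-p}$ points. Together with the lower-order derivatives at one of these points, they determine $g$. ∎
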